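# The Parallel Farthest-Point Combination of Jacobi and SOR Iterations Can Amplify the Error Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the parallel algorithm that computes weighted Jacobi, Gauss–Seidel and successive over-relaxation (SOR) updates for a linear system and keeps the one farthest from the current point in the Euclidean norm. The matrix is symmetric positive definite of order $l$ with unit diagonal, and the SOR parameter is fixed in $[1,2)$. We prove that, without viscosity or inertia, the worst-case amplification of the Euclidean error is $e^{\Theta(l)}$. The upper bound holds for every selection rule and does not involve the condition number. The lower bound holds on matrices for which each method alone amplifies the error by at most a constant. It uses a small Jacobi weight, which is the optimal weight for these matrices. We also construct an equation in $\ell^2$ for which each method alone converges strongly from every starting point, while the parallel algorithm has an unbounded orbit. The orbit remains unbounded under suitable vanishing, nonsummable viscosity weights.

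**Keywords:** parallel algorithm; farthest-point rule; matrix splitting; transient growth; strong convergence

**MSC:** 47H10; 65F10; 93C30

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $Tu=Su+c$ be a continuous affine mapping on $\mathcal H$. We call $T$:

(1) *Nonexpansive* if $\|S\|\le 1$;

(2) *Power bounded* if $\sup_k\|S^k\|<\infty$.

In 2015, Anh and Hieu [1] treated finite families of mappings by evaluating all of them in parallel and selecting the result farthest from the current iterate. In 2022, Suantai, Kankam, Yambangwai and Cholamjiak [2] combined this rule with inertia and viscosity. They applied it to the weighted Jacobi (WJ), Gauss–Seidel (GS) and SOR mappings of a positive definite system, which they regarded as nonexpansive. In their experiments, each parallel combination needed as many iterations as its best member.

These three mappings are nonexpansive in the energy norm, but GS and SOR need not be nonexpansive in the Euclidean norm, in which the errors in [2] are reported. This suggests a question. *Can the Euclidean error of the parallel method grow much more than that of all its members, and if so, by how much?*

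The classical theory [3] bounds the amplification by the square root of the condition number. The estimates of Oswald [4] and of Oswald and Zhou [5] concern the energy norm. The spectral norm of the SOR matrix has been studied for two-cyclic matrices; see Hadjidimos and Stratis [6]. For coordinate descent, Kamri et al. [7] stress the difference between bounding the initial distance to the solution and bounding the distance of all iterates. It is also well known that switching between stable systems can be unstable [8], but a common quadratic Lyapunov function, such as the energy here, excludes this in finite dimensions. We know of no earlier answer to the question above.

In this work, we answer it for positive definite matrices of order $l$ with unit diagonal and a fixed SOR parameter $\omega\in[1,2)$. No selection rule amplifies the error by more than $C^l$ (Theorem 1). With a small Jacobi weight, the farthest-point rule can amplify it by $a^l$, $a>1$, while all its members have bounded amplification (Theorem 2). In $\ell^2$, this transient growth becomes divergence (Theorem 3).

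Our construction borrows three ideas. Matrices close to the all-ones matrix are hard instances for GS, as shown by Sun and Ye [9]. The triangular part of a bounded positive matrix can be arbitrarily large, as exploited in [4]. Finally, we describe rapid switching by a differential inclusion in the manner of Filippov [10].

## 2. Preliminaries

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|x\|_A=\langle Ax,x\rangle^{1/2}$. Let $\mathcal C_l$ be the set of real symmetric positive semidefinite $l\times l$ matrices with unit diagonal. For a symmetric matrix $A$, let $K=K(A)$ be the skew-symmetric matrix with entries $K_{jk}=\operatorname{sgn}(j-k)A_{jk}$.

Throughout, $\omega\in[1,2)$ is fixed and $\sigma=2/\omega-1\in(0,1]$. Write $A\in\mathcal C_l$ as $I-L-L^T$ with $L$ strictly lower triangular, and let $0<\nu<2/\|A\|$. The WJ, GS and SOR mappings for $Au=b$ are $T_iu=u-M_i^{-1}(Au-b)$, $i=1,2,3$, where

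$$M_1=\nu^{-1}I,\qquad M_2=I-L=\tfrac12(I+A+K),\qquad M_3=\omega^{-1}I-L=\tfrac12(\sigma I+A+K).$$

We set $S_i=I-M_i^{-1}A$, $\sigma_2=1$ and $\sigma_3=\sigma$. The first two parts of the next lemma are classical [3,5].

**Lemma 1.** *For $A\in\mathcal C_l$, the following hold:*

1. $\|S_1\|\le1$ *and* $\|x\|_A^2-\|S_1x\|_A^2\ge\nu(2-\nu\|A\|)\|Ax\|^2$;
2. $\|x\|_A^2-\|S_ix\|_A^2=\sigma_i\|x-S_ix\|^2$ *for* $i=2,3$;
3. $\|M_2^{-1}r\|\le\|M_3^{-1}r\|$, *with strict inequality if $\omega>1$ and $r\ne0$.*

*In particular, there is $\vartheta<1$, depending on $A$, $\nu$ and $\omega$, such that $\|S_ix\|_A\le\vartheta\|x\|_A$ for all $i$ and $x$.*

**Proof.** Part 1 follows by diagonalizing $A$. For Part 2, put $\Delta=M_i^{-1}Ax$. The left side equals $\langle(2M_i-A)\Delta,\Delta\rangle=\sigma_i\|\Delta\|^2$.

For Part 3, note that $M_2=M_3+cI$ with $c=(1-\sigma)/2$. With $z=M_2^{-1}M_3^{-1}r$, we have

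$$\|M_3^{-1}r\|^2-\|M_2^{-1}r\|^2=\|M_2z\|^2-\|M_3z\|^2=2c\langle M_3z,z\rangle+c^2\|z\|^2\ge c^2\|z\|^2.$$

The last assertion holds because the decreases in Parts 1 and 2 dominate a positive multiple of $\|Ax\|^2$. □

**Lemma 2** ([11–13])**.** *Let $S$ be a complex matrix with spectrum in the closed unit disc that satisfies Ritt's condition $\|(z-1)(zI-S)^{-1}\|\le C$ for $|z|>1$. Then $\sup_k\|S^k\|\le c_0C^2$, where $c_0$ is an absolute constant.*

The following consequence serves only as our benchmark for a single method.

**Proposition 1.** *For $A\in\mathcal C_l$ and $i=2,3$, we have $\sup_k\|S_i^k\|\le4c_0(1+\|L\|)^2/\sigma^2$.*

**Proof.** For $|z|>1$, the number $w=(z+1)/(z-1)$ has positive real part, and

$$2M_i(zI-S_i)=(z-1)(\sigma_iI+K+wA).$$

The last factor has Hermitian part at least $\sigma I$, so its inverse has norm at most $1/\sigma$. Apply Lemma 2 with $C=2\|M_i\|/\sigma$. □

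## 3. Main Results

Let $\beta_n,\gamma_n,\delta_n\ge0$ be weights with $\beta_n+\gamma_n+\delta_n=1$ and $\sup_n\beta_n<1$. The following algorithm is scheme (15) of [2] without inertia and with the viscosity mapping equal to the identity, which is the choice made there for linear systems. Viscosity and inertia are treated in Section 4.

---

**Algorithm 1:** Choose a nonempty set $\mathcal I\subseteq\{1,2,3\}$ and a point $u_1$, and set $n=1$.

**Step 1.** For $i\in\mathcal I$, compute $s_{n,i}=\beta_nu_n+\gamma_nT_iu_n+\delta_nT_i(T_iu_n)$.

**Step 2.** Choose any $i_n\in\mathcal I$ maximizing $\|s_{n,i}-u_n\|$, and put $u_{n+1}=s_{n,i_n}$.

**Step 3.** Increase $n$ by one and return to **Step 1.**

---

If $Au^*=b$, the errors $e_n=u_n-u^*$ satisfy

$$e_{n+1}=R_{n,i_n}e_n,\qquad R_{n,i}=\beta_nI+\gamma_nS_i+\delta_nS_i^2. \tag{1}$$

By Lemma 1, the matrices $R_{n,i}$ contract $\|\cdot\|_A$ by a common factor less than one.

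**Theorem 1.** *Let $A\in\mathcal C_l$ be positive definite and let $0<\nu<2/\|A\|$. Every finite product of $S_1,S_2,S_3$ has norm at most $(300\sigma^{-3/2})^l$. Consequently, $\|e_n\|\le(300\sigma^{-3/2})^l\|e_1\|$ in (1), for any choice of indices.*

**Proof.** A product of matrices $R_{n,i}$ is a convex combination of products of the $S_i$, so it suffices to prove the first assertion. Let $x_{k+1}=S_{i_k}x_k$ for $0\le k<n$, where $\|x_0\|=1$ and $x_n\ne0$. Put

$$E_k=\|x_k\|_A^2,\qquad\rho_k=\max_{h\le k}\|x_h\|,\qquad q_k=E_k/\rho_k^2.$$

Both $E_k$ and $q_k$ are nonincreasing. If $i_k=1$, then $\rho_{k+1}=\rho_k$. Otherwise, Lemma 1 shows that $\Delta_k=x_k-x_{k+1}$ satisfies

$$\rho_{k+1}\le\rho_k+\|\Delta_k\|,\qquad\sigma\|\Delta_k\|^2\le E_k-E_{k+1},\qquad\|\Delta_k\|\ge\|M_2^{-1}Ax_k\|. \tag{2}$$

Let $G=4M_2M_2^T$. Then $\det G=4^l$, and $G\succeq I$ because $\langle2M_2^Ty,y\rangle\ge\|y\|^2$. Let $\lambda_1\ge\dots\ge\lambda_l$ and $\mu_1\ge\dots\ge\mu_l$ be the eigenvalues of $A$ and $G^{-1}A$, and put $\lambda_{l+1}=0$. We have

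$$\mu_j\le\lambda_j,\qquad\prod_j\lambda_j/\mu_j=4^l,\qquad\sum_j\lambda_j=l. \tag{3}$$

Every $q_k$ lies in $(0,\lambda_1]$, hence in some interval $[\sigma^2\mu_j,16\lambda_j]$ or $(16\lambda_{j+1},\sigma^2\mu_j)$. The indices $k$ belonging to one interval are consecutive. We bound the product of the corresponding factors $\rho_{k+1}/\rho_k\ge1$.

**Case 1.** Suppose that $q_k\in[\sigma^2\mu_j,16\lambda_j]$ for $k'\le k\le k''$. Since $E_k$ is nonincreasing, $\rho_{k''}/\rho_{k'}\le\sqrt{q_{k'}/q_{k''}}$. By (2), $\rho_{k''+1}/\rho_{k''}\le1+\sqrt{q_{k''}/\sigma}$. The product is therefore at most

$$\frac4\sigma\sqrt{\lambda_j/\mu_j}\,\Big(1+4\sqrt{\lambda_j/\sigma}\Big).$$

**Case 2.** Suppose that $16\lambda_{j+1}<q_k<\sigma^2\mu_j$ and $i_k\ne1$. Let $P$ be the orthogonal projection onto the span of the first $j$ eigenvectors of $A$. Let $Y$ be the span of the first $j$ eigenvectors of $G^{-1}A$. For $y\in Y$, we have $\|y\|_A^2\ge\mu_j\|y\|_G^2\ge\mu_j\|y\|^2$, and so

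$$\|(I-P)y\|_A^2\le\lambda_{j+1}\|y\|^2\le\|y\|_A^2/16.$$

Thus $P$ maps $Y$ bijectively onto the range of $P$. Choose $y\in Y$ with $Py=Px_k$. Then $\|y\|_A^2\le\frac{16}{15}E_k$. Also, $\|(I-P)x_k\|_A^2\le\lambda_{j+1}\rho_k^2\le E_k/16$. It follows that

$$\langle Ax_k,y\rangle\ge\|Px_k\|_A^2-\|(I-P)x_k\|_A\|(I-P)y\|_A\ge0.87E_k.$$

On the other hand, by (2),

$$\langle Ax_k,y\rangle=\langle M_2^{-1}Ax_k,M_2^Ty\rangle\le\tfrac12\|\Delta_k\|\|y\|_G\le0.52\|\Delta_k\|\sqrt{E_k/\mu_j}.$$

Hence $\|\Delta_k\|\ge\sqrt{\mu_jE_k}$. Using (2) again, we obtain

$$\log\frac{\rho_{k+1}}{\rho_k}\le\frac{\|\Delta_k\|}{\rho_k}\le\frac{E_k-E_{k+1}}{\sigma\rho_k\sqrt{\mu_jE_k}}\le\frac{2(\sqrt{q_k}-\sqrt{q_{k+1}})}{\sigma\sqrt{\mu_j}}.$$

The resulting bound is trivial when $i_k=1$. It telescopes, so the product for this interval is at most $e^2$.

Multiplying over all intervals and using (3) with the arithmetic–geometric mean inequality gives

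$$\rho_n\le(8e^2/\sigma)^l(1+4/\sqrt\sigma)^l\le(300\sigma^{-3/2})^l.\qquad\square$$

For the lower bound, we first analyze a switching system in continuous time and then realize it as the slow motion of Algorithm 1. Write $y=(c_1,p_1,\dots,c_m,p_m)\in\mathbb R^{2m}$ and $g=(1/5,1)^T$. Let $B$ be the block lower bidiagonal matrix whose diagonal and subdiagonal blocks are

$$F=\begin{pmatrix}1/25&1/10\\1/10&1\end{pmatrix}\qquad\text{and}\qquad-\frac9{10}\begin{pmatrix}0&1/5\\0&1\end{pmatrix}.$$

Then $\|B\|\le2$. With $p_0=0$ and $d_j=p_j-\frac9{10}p_{j-1}$, we have

$$\langle By,y\rangle=\frac12\sum_j\Big[\frac{c_j^2}{25}+\Big(\frac{c_j}5+d_j\Big)^2+p_j^2-0.81p_{j-1}^2\Big]\ge\frac{\|y\|^2}{50}. \tag{4}$$

Put $\Psi(r)=\langle Br,r\rangle-\frac2{25}\|r\|^2$ and $y^0=(g,0,\dots,0)$. Given $h>0$ and a positive diagonal matrix $\Lambda$, consider Lipschitz functions $y$ and measurable functions $\chi$ with values in $[0,1]$ such that $y(0)=y^0$ and, almost everywhere,

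$$\dot y=-\big(\chi B+(1-\chi)hI\big)r,\qquad r=\Lambda y,\qquad\chi=\begin{cases}1&\text{if }\Psi(r)>0,\\0&\text{if }\Psi(r)<0.\end{cases} \tag{5}$$

The function $\chi$ will be the proportion of SOR steps. If $\chi$ were identically $1$ or $0$, each block would pass its content to the next with gain $3/5$ or $0$, respectively. The rule in (5) removes $c_j$ by Jacobi steps and then $p_j$ by SOR steps, and this raises the gain to $6/5$.

**Lemma 3.** *For $m\ge2$ and $h>0$, there are $\Lambda$ and $t_*>0$ such that every solution of (5) on $[0,t_*]$ satisfies $\|y(t_*)\|\ge\frac23(6/5)^m\|y^0\|$.*

**Proof.** Take $\Lambda=\operatorname{diag}(\eta,\eta^2,\dots,\eta^{2m})$, $t_i=\eta^{-i-1/2}$ and $t_*=t_{2m-2}$, and let $\eta\to0$. All estimates are uniform over the solutions, with constants depending only on $m$ and $h$. Put $h_0=\min\{h,1/50\}$ and $r_0=0$. The $j$th block of (5) reads

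$$\frac d{dt}\binom{c_j}{p_j}=-\big(\chi F+(1-\chi)hI\big)\binom{r_{2j-1}}{r_{2j}}+\frac9{10}\chi r_{2j-2}\,g. \tag{6}$$

It implies

$$\frac d{dt}(5|c_j|+|p_j|)\le-h_0(|r_{2j-1}|+|r_{2j}|)+2|r_{2j-2}|.$$

By induction on $j$, both $\sup(|c_j|+|p_j|)$ and $\int|r_{2j}|\,dt$ are $O(1)$. In particular, $r_i=O(\eta^i)$.

The first $2j$ equations of (5) involve only the first $2j$ components of $r$. By (4), the energy $E=\sum_{i\le2j}\eta^iy_i^2$ therefore satisfies $\dot E\le-2h_0\eta^{2j}E$. Hence, on $[t_{2j},t_*]$, the first $j$ blocks are smaller than every power of $\eta$. We call such quantities negligible.

We prove by induction that

$$(c_j,p_j)^T(t_{2j-2})=(6/5)^{j-1}g+o(1),\qquad1\le j\le m. \tag{7}$$

For $j=1$, this holds because $\dot y=O(\eta)$. Assume (7) for some $j<m$, and write $\mu=\eta^{2j}$, $\xi=r_{2j-1}$ and $\zeta=r_{2j}=O(\mu)$. For $t\ge t_{2j-2}$, all other components of $r$ are $O(\eta\mu)$. Thus

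$$\Psi(r)=-\tfrac1{25}\xi^2+\tfrac15\xi\zeta+\tfrac{23}{25}\zeta^2+O\big(\eta\mu(|\xi|+|\zeta|+\eta\mu)\big). \tag{8}$$

This is negative when $|\xi|/\mu$ exceeds a constant. Consequently $\chi\xi=O(\mu)$, and (6) gives $\dot p_j=O(\mu)$ for $t\ge t_{2j-2}$. Since $\mu t_{2j-1}=\eta^{1/2}$, we obtain

$$p_j(t_{2j-1})=(6/5)^{j-1}+o(1). \tag{9}$$

Let $z=|\xi|-\frac52|\zeta|$. Almost everywhere on the set where $z>0$ and $t\ge t_{2j-2}$, Equation (6) gives $\dot z\le-h_0(\mu/\eta)z+O(\mu^2)$. Therefore

$$|\xi|\le\tfrac52|\zeta|+O(\eta\mu)\quad\text{and}\quad c_j=O(\eta)\qquad(t\ge t_{2j-1}). \tag{10}$$

For these $t$, (8) yields $\Psi(r)\ge0.17\zeta^2-O(\eta\mu(|\zeta|+\eta\mu))$. So $\chi=1$ whenever $|\zeta|/(\eta\mu)$ exceeds a constant, and by (10), $(1-\chi)(|\xi|+|\zeta|)=O(\eta\mu)$. It now follows from (6) that

$$\frac d{dt}\Big(p_j-\frac52c_j\Big)=-\frac34\chi\zeta+O(\eta\mu)\qquad(t\ge t_{2j-1}).$$

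Integrate this over $[t_{2j-1},t_{2j}]$. The error term contributes $O(\eta^{1/2})$, and the $j$th block is negligible at $t_{2j}$. Using (9), (10) and $\int_0^{t_{2j-1}}|\zeta|\,dt=O(\eta^{1/2})$, we find

$$\int_0^{t_{2j}}\chi\zeta\,dt=\tfrac43(6/5)^{j-1}+o(1).$$

Block $j+1$ starts at zero, and its own components of $r$ are $O(\eta\mu)$. Integrating (6) for this block gives (7) for $j+1$, because $\frac9{10}\cdot\frac43=\frac65$. The case $j=m$ proves the lemma for small $\eta$. □

For $A\in\mathcal C_l$, define

$$W(A)=\{u:\ u,\ M_3u\text{ and }M_2^{-1}M_3u\text{ belong to }\ker A\}.$$

This subspace respects direct sums, and $M_3u=\frac12(\sigma I+K)u$ on it. If the residual is $M_3u$ with $u\in W(A)$, then all three steps lie in $\ker A$. The next lemma provides such residuals for which the SOR step is arbitrarily short.

**Lemma 4.** *For every $t>0$, there are an order $l$, a matrix $A\in\mathcal C_l$ with $\|A\|\le4$, and a nonzero $u\in W(A)$ with $\|Ku\|\ge t\|u\|$.*

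**Proof.** Let $X_0$ be the $8\times8$ matrix with entries $1/4$ where $j-k$ is odd and $0$ elsewhere. It has rank two and norm one. Let $P_0$ be the orthogonal projection onto its kernel, and let $K_0=K(X_0)$. Subtracting row $j$ of $K_0$ from row $j+2$ shows that a null vector of $K_0$ vanishes in positions $2,\dots,7$. The first and last rows then show that $K_0$ is invertible.

By counting dimensions, there is a unit vector $z_0$ with $X_0K_0^sz_0=0$ for $s=0,1,2$. Similarly, for the $4\times4$ all-ones matrix $A_*$ and $K_*=K(A_*)$, there is a unit vector $z_*$ with $A_*K_*^sz_*=0$ for $s=0,1,2$.

Using Kronecker products, put $P=P_0^{\otimes k}$ and

$$X=\sum_{s=1}^kI_8^{\otimes(s-1)}\otimes X_0\otimes P_0^{\otimes(k-s)},\qquad A=I+I_4\otimes X+(A_*-I_4)\otimes P.$$

The matrix $A$ has unit diagonal. The summands of $X$ are symmetric, have mutually orthogonal ranges and annihilate $P$. Hence $\|X\|\le1$, and $A=I_4\otimes(I-P+X)+A_*\otimes P$ is positive semidefinite with norm $4$.

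For symmetric $Y,Z$, we have $K(I\otimes Z)=I\otimes K(Z)$, and $K(Y\otimes Z)=K(Y)\otimes Z$ if $Y$ has zero diagonal. Consider the subspace

$$\mathcal Z=\ker A_*\otimes(\ker X_0)^{\otimes k}\subseteq\ker A.$$

On $\mathcal Z$, the matrix $K(A)$ therefore acts as the sum of $K_*$ on the first factor and $K_0$ on each of the other factors. For $z=z_*\otimes z_0^{\otimes k}$, it follows that $z,Kz,K^2z\in\mathcal Z$. The $k+1$ terms of $Kz$ are mutually orthogonal, so $\|Kz\|^2\ge k\|K_0z_0\|^2$.

Take $u=(I+K)z$. Then $M_3u=\frac12(\sigma I+K)(I+K)z$ and $M_2^{-1}M_3u=(\sigma I+K)z$, so $u\in W(A)$. Since $\|K^2z\|\ge\|Kz\|^2$, we have

$$\|Ku\|^2=\|Kz\|^2+\|K^2z\|^2\ge\|Kz\|^2\|u\|^2.$$

Choosing $k$ large completes the proof. □

**Lemma 5.** *Let $\nu=10^{-5}$ and $\tau=25\sigma\nu^2/4$. There are positive semidefinite matrices $A',A''$ with unit diagonal and norm at most $2000$, depending only on $\omega$, with the following property. For each $m$, let $A_0$ be the direct sum of $m$ copies of $A'$ and $2m$ copies of $A''$. Then there is a matrix $U$ with $2m$ columns, all in $W(A_0)$, such that $V=M_3U$ satisfies*

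$$V^TV=I,\qquad V^TU=\tau B. \tag{11}$$

**Proof.** Let $A'$ be the all-ones matrix of order $2000$, with associated matrices $K'$ and $M_3'$. Note that $\|M_3'\|\le2000$. If $w^{2000}=1\ne w$ and $x=(w^j)_{j=0}^{1999}$, then

$$(K'x)_j=\frac{w+1}{w-1}w^j-\frac2{w-1}.$$

Thus the compression of $\sqrt{-1}\,K'$ to $\ker A'$ has eigenvalues $\cot(\pi k/2000)$, $1\le k<2000$. The subspace $W(A')$ has codimension at most two in $\ker A'$. By Cauchy interlacing, it contains orthonormal vectors $u,\tilde u$ with $\langle K'u,\tilde u\rangle\ge\cot(3\pi/2000)>200$.

Take $A''$ and $u''$ from Lemma 4, normalized so that $v''=M_3''u''$ is a unit vector. Then

$$\kappa:=\langle v'',u''\rangle=\tfrac\sigma2\|u''\|^2\le2\sigma/t^2.$$

Choose $t$ so large that $\kappa\le\tau/100$ and $\kappa\|M_3'\|^2\le\sigma/4$.

On $W(A')$, consider the bilinear form

$$\Phi(x,x')=\langle M_3'x,x'\rangle-\kappa\langle M_3'x,M_3'x'\rangle.$$

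Its symmetric part $\Phi_s$ lies between $\sigma/4$ and $\sigma/2$ times the Euclidean form, and its skew part is $\frac12\langle K'x,x'\rangle$. A $\Phi_s$-orthonormal basis of the plane of $u,\tilde u$ spans Euclidean area at least $2/\sigma$. The skew part on this pair therefore has modulus at least $200$, and swapping the two vectors changes its sign. Since $\dim W(A')\ge3$, the set of $\Phi_s$-orthonormal pairs is connected. Hence every matrix $\left(\begin{smallmatrix}1&s\\-s&1\end{smallmatrix}\right)$ with $|s|\le200$ is the matrix of $\Phi$ on some pair.

By (4), the symmetric part of $\tau B-\kappa I$ is at least $(\tau/100)I$, and its skew part has norm at most $2\tau$. By the real normal form of skew-symmetric matrices, $\tau B-\kappa I$ is congruent to a direct sum of $m$ matrices of the above type. There is thus a matrix $U'$ with columns in $W(I_m\otimes A')$ such that $V'=(I_m\otimes M_3')U'$ satisfies

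$$V'^TU'-\kappa V'^TV'=\tau B-\kappa I.$$

This identity gives $\frac\sigma4\|U'\|^2\le2\tau$, so $\|V'\|^2\le50\nu^2\cdot2000^2<1$.

Put $Q=(I-V'^TV')^{1/2}$, $U''=Q\otimes u''$ and $V''=Q\otimes v''$. Then $V''^TV''=Q^2$ and $V''^TU''=\kappa Q^2$. Stacking $U'$ on $U''$ gives (11). □

For use in Section 4, we allow a small tolerance in the selection.

**Definition 1.** *A sequence (1) with indices in $\mathcal I$ is **almost farthest on $[n_0,N)$** if*

$$\|R_{n,i_n}e_n-e_n\|\ge\max_{i\in\mathcal I}\|R_{n,i}e_n-e_n\|-\|e_1\|/n^2\qquad(n_0\le n<N).$$

**Proposition 2.** *Let $\nu=10^{-5}$ and $\mathcal I\supseteq\{1,3\}$, and fix the weights. There are $d\in\mathbb N$ and $C_0$, depending only on $\omega$, with the following property. For all $m\ge2$ and $n_0\ge1$, there are a positive definite $A\in\mathcal C_{dm}$ with $\nu\|A\|<1$ and $\|L\|\le C_0$, a vector $e_1\ne0$ and an integer $N>n_0$ such that every sequence starting at $e_1$ that is almost farthest on $[n_0,N)$ satisfies*

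$$\|e_N\|\ge\tfrac12(6/5)^m\|e_1\|.$$

**Proof.** Take $A_0,U,V$ from Lemma 5, and let $dm$ be the order of $A_0$. Take $\Lambda,t_*$ from Lemma 3 with $h=\nu/\tau$. Set

$$H=V\Lambda V^T,\qquad\tilde A=A_0+\varepsilon H+\varepsilon^2I,\qquad A=D^{-1/2}\tilde AD^{-1/2},$$

where $D=I+O(\varepsilon)$ is the diagonal of $\tilde A$. Then $A$ is positive definite with unit diagonal. Since $A\to A_0$ as $\varepsilon\to0$, the stated norm bounds hold for small $\varepsilon$. Put $e_1=D^{1/2}Vy^0$ and $x_n=D^{-1/2}e_n$.

In this proof, $M_i,S_i,R_{n,i}$ refer to $A_0$, while $\tilde S_i,\tilde R_{n,i}$ denote the iteration matrices of $A$ in the variable $x$. We have $\tilde S_i=I-(M_i^{-1}+O(\varepsilon))\tilde A$, and so

$$\tilde S_ix=S_ix-\varepsilon M_i^{-1}Hx+O(\varepsilon\|x\|_{A_0}+\varepsilon^2\|x\|).$$

By the definition of $W(A_0)$, the vector $M_i^{-1}Hx$ lies in $\ker A_0$ for all three $i$, and $S_i$ is the identity there. Also, $S_ix-x=O(\|x\|_{A_0})$. Applying the expansion twice, we obtain

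$$\tilde R_{n,i}x=R_{n,i}x-\varepsilon w_nM_i^{-1}Hx+O(\varepsilon\|x\|_{A_0}+\varepsilon^2\|x\|), \tag{12}$$

where $w_n=\gamma_n+2\delta_n\in[1-\sup_k\beta_k,\,2]$.

The matrices $R_{n,i}$ contract $\|\cdot\|_{A_0}$ uniformly, and $\|x_1\|_{A_0}=0$. For small $\varepsilon$, (12) therefore gives $\|x_n\|_{A_0}=O(\varepsilon^2\max_{k\le n}\|x_k\|)$. Substituting this into (12) shows that $\max_{k\le n}\|x_k\|$ grows by a factor of at most $1+O(\varepsilon)$ per step.

Put $\hat t_n=\tau\varepsilon\sum_{k<n}w_k$, and let $N$ be the first index with $\hat t_N\ge t_*$. Then $N$ is of exact order $1/\varepsilon$, so the $x_n$ with $n\le N$ are uniformly bounded. With $y_n=V^Tx_n$, we conclude that

$$\tilde R_{n,i}x_n-x_n=-\varepsilon w_nM_i^{-1}V\Lambda y_n+O(\varepsilon^2)\qquad(n\le N). \tag{13}$$

The lengths compared in Definition 1 are thus $\varepsilon w_n\|M_i^{-1}V\Lambda y_n\|+O(\varepsilon^2)$.

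Suppose that the conclusion fails along a sequence $\varepsilon\to0$. Interpolate the points $(\hat t_n,y_n)$ linearly. Let $\chi_i^\varepsilon$ be the indicator of the union of the intervals $[\hat t_n,\hat t_{n+1})$ with $i_n=i$. If $\omega=1$, we identify the indices $2$ and $3$.

By (13), the interpolants are uniformly Lipschitz. Along a subsequence, they converge uniformly on $[0,t_*]$ to a function $y$, and the $\chi_i^\varepsilon$ converge weakly in $L^2$ to functions $\chi_i\ge0$ with sum one. Passing to the limit in the integrated form of (13) gives

$$\dot y=-\tau^{-1}\sum_i\chi_iV^TM_i^{-1}Vr,\qquad r=\Lambda y,\qquad y(0)=y^0.$$

This equation is linear in $y$, so $r$ never vanishes.

Consider a compact subinterval of $(0,t_*)$ on which $\|M_i^{-1}Vr\|<\|M_j^{-1}Vr\|$ for some $j\in\mathcal I$. There the two lengths differ by at least a positive multiple of $\varepsilon$, whereas $n>n_0$ and the tolerance is $O(\varepsilon^2)$ for small $\varepsilon$. Hence $\chi_i=0$ almost everywhere on this subinterval. By Lemma 1(3), we get $\chi_2=0$. Furthermore, (11) gives

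$$\|M_3^{-1}Vr\|^2-\|M_1^{-1}Vr\|^2=\frac2\sigma\langle Vr,Ur\rangle-\nu^2\|r\|^2=\frac{25}2\nu^2\Psi(r).$$

Therefore $(y,\chi_3)$ solves (5). Now $\|e_1\|\to\|y^0\|$, while Lemma 3 gives

$$\liminf\|e_N\|\ge\|y(t_*)\|\ge\tfrac23(6/5)^m\|y^0\|.$$

This is a contradiction. □

**Theorem 2.** *Let $\omega\in[1,2)$ and $\nu=10^{-5}$. There are $a>1$, $C$ and $l_0$, depending only on $\omega$, with the following property. Let $\mathcal I=\{1,3\}$ or $\{1,2,3\}$, and fix the weights. For every $l\ge l_0$, there are a positive definite $A\in\mathcal C_l$, an initial error $e_1\ne0$ and an index $N$ such that:*

1. *$\nu$ is the optimal Jacobi weight $2/(\lambda_{\min}(A)+\lambda_{\max}(A))$;*
2. *$\sup_k\|S_i^k\|\le C$ for $i=1,2,3$, so Algorithm 1 with a single mapping amplifies no error by more than $C$;*
3. *Algorithm 1 with the family $\mathcal I$ satisfies $\|e_N\|\ge a^l\|e_1\|$, however ties are broken.*

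**Proof.** Fix an integer $d_1>2/\nu$. Apply Proposition 2 with $n_0=1$ and $m=\lfloor(l-d_1)/d\rfloor$. To the resulting matrix, add the direct summand $(1-s)I+s\mathbf 1\mathbf 1^T$ of order $d_1$, and an identity block to reach order $l$.

The sum of the extreme eigenvalues is less than $2/\nu$ at $s=0$ and greater than $2/\nu$ at $s=1$. Thus Part 1 holds for some $s\in(0,1)$. Part 2 follows from Lemma 1 and Proposition 1, since $\|L\|\le\max\{C_0,d_1\}$.

Extend $e_1$ by zeros. The new coordinates remain zero and do not affect the selection. Part 3 follows with $a=(6/5)^{1/(2d)}$ for large $l$. □

The choice $\omega=1$ covers the pair WJ–GS. Theorem 2 therefore applies to all three combinations in [2] that contain WJ.

## 4. Applications

### 4.1. Linear Systems in Hilbert Space

The definitions of Section 2 extend blockwise to block diagonal operators on $\ell^2$.

**Theorem 3.** *Let $\omega\in[1,2)$, $\nu=10^{-5}$ and $\mathcal I\supseteq\{1,3\}$, and fix the weights. There are a point $u_1\in\ell^2$ and an injective positive block diagonal operator $A$ on $\ell^2$, with unit diagonal, $\nu\|A\|\le1$ and $L$ bounded, such that the following hold for the equation $Au=0$:*

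1. *With any single mapping $T_i$, Algorithm 1 converges strongly to $0$ from every starting point.*
2. *With the family $\mathcal I$, every sequence generated by Algorithm 1 from $u_1$ is unbounded.*
3. *There are $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$ such that Part 2 remains true when each $s_{n,i}$ is replaced by $\alpha_nf(u_n)+(1-\alpha_n)s_{n,i}$, where $f$ is the contraction $f\equiv0$.*

**Proof.** We take $A=\bigoplus_kA^{(k)}$ and $u_1=\bigoplus_ka_ke^{(k)}$. Here $A^{(k)}$ and the unit vectors $e^{(k)}$ come from Proposition 2, whose statement is invariant under scaling of $e_1$. We will have $a_1=1/2$ and $0<a_{k+1}\le a_k/2$.

For any such choice, Lemma 1 and Proposition 1 bound the powers of each $S_i$ uniformly over the blocks. The products $R_{n,i}\cdots R_{1,i}$ are therefore uniformly bounded. They tend to zero on each block, and Part 1 follows.

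We prove Parts 2 and 3 together. In Part 2, read $\alpha_n=0$ when describing the iterates. Write $u_n=\pi_nx_n$ with $\pi_n=\prod_{j<n}(1-\alpha_j)$. Then $x_{n+1}=R_{n,i_n}x_n$, and $i_n$ maximizes

$$\Big\|R_{n,i}x_n-x_n-\frac{\alpha_n}{1-\alpha_n}x_n\Big\|. \tag{14}$$

The operators $A$ and $M_i^{-1}$ are bounded in terms of $\omega$ alone. By Lemma 1, there are thus $C_1\ge1$, depending only on $\omega$, and numbers $\vartheta_k<1$ with two properties. First, $\|R_{n,i}\|\le C_1$. Second, whatever indices were chosen, the $k$th block of $R_{n,i}x_n-x_n$ has norm at most $C_1a_k\vartheta_k^{n-1}$. In particular, when $\alpha_n=(2C_1)^{-n}$, the last term in (14) has norm at most $2^{1-n}$.

Put $N_0=0$. Suppose that the first $k-1$ blocks, the numbers $a_1,\dots,a_k$, an index $N_{k-1}$ and the $\alpha_n$ with $n\le N_{k-1}$ have been chosen. Set $\alpha_n=1/(2k)$ for the next $k$ indices. After that, set $\alpha_n=(2C_1)^{-n}$ up to an index $N_k$ still to be chosen. Then $\pi_{N_k}$ has a positive lower bound $\underline\pi_k$ that does not depend on $N_k$.

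Choose $n_0>N_{k-1}+k$ and $m\ge2$ such that

$$2^{1-n}+C_1\sum_{j<k}a_j\vartheta_j^{n-1}\le\frac{a_k}{4n^2}\quad(n\ge n_0),\qquad\tfrac12(6/5)^ma_k\underline\pi_k\ge k.$$

Proposition 2 supplies $A^{(k)}$, $e^{(k)}$ and $N_k>n_0$. Finally, choose $a_{k+1}\le a_k/2$ with $2C_1a_{k+1}\le a_k/(4N_k^2)$.

For $n_0\le n<N_k$, the quantity (14) differs from the norm of the $k$th block of $R_{n,i}x_n-x_n$ by at most $a_k/(2n^2)$. The $k$th block of $x_n$ is therefore almost farthest on $[n_0,N_k)$, and so $\|u_{N_k}\|\ge k$. Each stage contributes at least $1/2$ to $\sum_n\alpha_n$, and $\alpha_n\to0$. □

In this example, the residuals $\|u-T_iu\|=\|M_i^{-1}Au\|$ are mutually comparable, so Condition (A) of [2] holds. With equal weights and no inertia, the parameters in Part 3 satisfy conditions C1–C3 of [2]. Hence, in Theorem 1 of [2], nonexpansiveness cannot be weakened to power boundedness together with strong convergence of each member, even for WJ and GS.

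### 4.2. The Inertial Term and the Pair GS–SOR

In the linear experiments of [2], Steps 1 and 2 are applied at an inertial point $v_n$ with $\|v_n-u_n\|\le n^{-2}$. Theorem 1 then gives

$$\|e_n\|\le(300\sigma^{-3/2})^l\big(\|e_1\|+\pi^2/6\big).$$

The lower bound also persists. In Theorem 2, start from the error $te_1$ and divide the first $N$ errors by $t$. As $t\to\infty$, every accumulation point is a sequence generated by Algorithm 1. The amplification therefore exceeds $a^l/2$ for all large $t$.

The remaining combination, GS–SOR, behaves differently when $\delta_n=0$. By Lemma 1(3), the SOR candidate is always the farthest one, so the parallel method coincides with its SOR member for every positive definite $A\in\mathcal C_l$. In this case, the equality of their iteration counts observed in [2] holds in general.

## 5. Conclusions

For positive definite systems with unit diagonal and a fixed $\omega\in[1,2)$, we showed that the worst-case Euclidean error amplification of the parallel Jacobi–SOR method is $e^{\Theta(l)}$. This growth occurs even when every member is uniformly power bounded, and in $\ell^2$ the method can diverge although every member converges strongly.

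These are worst-case results, and they do not contradict the experiments in [2]. Our matrices are extremely ill-conditioned, our base $a$ is very close to one, and we give no estimate for the index $N$. We have not determined the best base, nor whether the same growth occurs with the undamped weight $\nu=1$ or with the viscosity weights $\alpha_n=1/n$.
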